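# A short convergence proof for the Lagrangian finite generation method with a positive definite first-stage cost

Claude

*Autonomous unpublished manuscript*

The finite generation method of Rockafellar and Wets solves two-stage linear-quadratic stochastic programs with finitely many scenarios and nonempty, bounded sets of dual recourse solutions. Their main theorem says that it converges when the first-stage cost matrix is positive definite, and does so linearly under a further matrix inequality with constant $\rho$. We derive both assertions from two inequalities between consecutive iterates. The proof needs no analysis of the dual objective and no step size, and it improves the modulus to $\rho/(1+\rho)$. A separate argument shows that the square of this number is the best factor valid in every iteration.

*Key words:* Stochastic Programming, Finite Generation, Saddle Points, Linear Convergence.

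## 1. Introduction

A two-stage stochastic program charges a decision $x$ twice: once when it is made, and again when a random outcome $\omega$ calls for a correction. In the linear-quadratic model of Rockafellar and Wets [9], $\omega$ ranges over a finite set $\Omega$, and the problem is

$$\text{minimize}\quad F(x)=c\cdot x+\tfrac12x\cdot Cx+E\psi_\omega(x)\quad\text{over } x\in X, \tag{P}$$

where $E$ denotes expectation and

$$\psi_\omega(x)=\max_{z_\omega\in Z_\omega}\{z_\omega\cdot[h_\omega-T_\omega x]-\tfrac12z_\omega\cdot H_\omega z_\omega\}. \tag{1.1}$$

The sets $X\subset\mathbb R^n$ and $Z_\omega\subset\mathbb R^m$ are nonempty convex polyhedra, and the matrices $C$ and $H_\omega$ are symmetric and positive semidefinite. Outcomes of probability zero have no effect and are discarded.

Two assumptions are in force throughout. First, *$C$ is positive definite*. Second, *the set of maximizers in (1.1) is nonempty and bounded for every $x\in X$ and $\omega\in\Omega$*. These are the hypotheses of the main theorem of [9], Theorem 5 there. They allow $X$ and $Z_\omega$ to be unbounded and $H_\omega$ to be singular.

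That theorem says that the finite generation method converges even if only two dual points are carried from each iteration to the next. Its proof in [9] treats an iteration as a Frank–Wolfe step on the dual problem. One bounds the dual objective from below along a segment and then optimizes a step size. Later analyses of generalized conditional gradient methods, by Bach [1], Ghadimi [4] and Peña [7], also rest on an estimate along a segment and a choice of step. So does the short proof of Zhao and Zhu [12], which gives the modulus of [9] for a variant with averaging. For descendants of the method itself, see Rockafellar [8] and Zhu and Rockafellar [13].

We look instead at the displacement of the primal iterate. A large displacement forces the lower bound on the optimal value to rise, and a small one forces the new duality gap to be small. This idea comes from the analysis of null steps in bundle methods; see Correa and Lemaréchal [2], and Kiwiel [5] for the aggregation of old cuts. The closest argument we know is that of Liang and Chen [6, Lemmas 3.1 and 3.2], which yields a factor of the form $\rho/(1+\rho)$ for a regularized cutting-plane method. It does not cover the present theorem: it concerns an unconstrained problem, retains every cut, assumes a global Hölder bound on subgradients, and measures the gap at the best point found so far.

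Our contribution is to carry out this comparison directly on the Lagrangian. The saddle point inequality then takes the place of cutting-plane models and their aggregation, and an algebraic identity takes the place of smoothness. Section 2 records the identity, Section 3 states the algorithm, and Section 4 proves the theorem. Section 5, which is not needed for that proof, finds the best one-step factor.

## 2. Lagrangian representation and quadratic growth

Let $Z=\prod_{\omega\in\Omega}Z_\omega$, and write

$$\|x\|_C^2=x\cdot Cx,\qquad \|z\|_H^2=E\{z_\omega\cdot H_\omega z_\omega\},\qquad \langle z,Tx\rangle=E\{z_\omega\cdot T_\omega x\}.$$

The Lagrangian of (P) is

$$L(x,z)=c\cdot x+\tfrac12\|x\|_C^2+E\{z_\omega\cdot h_\omega\}-\tfrac12\|z\|_H^2-\langle z,Tx\rangle .$$

For $x\in X$ we have $F(x)=\max_{z\in Z}L(x,z)$. The maximization splits into the problems (1.1), so

$$\zeta(x):=\operatorname*{argmax}_{z\in Z}L(x,z)$$

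is nonempty and bounded. The dual problem is

$$\text{maximize}\quad G(z)=\min_{x\in X}L(x,z)\quad\text{over } z\in Z. \tag{D}$$

Only the last term of $L$ involves both variables. Hence

$$L(x',z')-L(x',z)=L(x,z')-L(x,z)-\langle z'-z,T(x'-x)\rangle . \tag{2.1}$$

We shall also apply the following familiar fact to $L(\cdot,z)$ and $-L(x,\cdot)$.

**Proposition 1.** *If $y$ minimizes a quadratic function $q$ with Hessian $Q$ over a convex set $Y$, then*

$$q(y')\ge q(y)+\tfrac12(y'-y)\cdot Q(y'-y)\quad\text{for all } y'\in Y.$$

**Proof.** The left side minus the right side is $\nabla q(y)\cdot(y'-y)$. This is the derivative of $q$ at a minimizer in a feasible direction, so it is nonnegative. □

## 3. Finite generation algorithm

We state the method of [9] without its stopping test, since the theorem concerns infinite runs.

**Algorithm**

*Step 0 (Initialization).* Take any nonempty convex polytope $Z^1\subset Z$, and let $\nu=1$.

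*Step 1 (Restricted saddle point).* Find $(\bar x^\nu,\bar z^\nu)\in X\times Z^\nu$ such that $\bar\alpha_\nu:=L(\bar x^\nu,\bar z^\nu)$ satisfies

$$L(\bar x^\nu,z)\le\bar\alpha_\nu\le L(x,\bar z^\nu)\quad\text{for all } x\in X,\ z\in Z^\nu. \tag{3.1}$$

*Step 2 (Recourse).* Find $z^\nu\in\zeta(\bar x^\nu)$, and record the gap

$$\varepsilon_\nu=L(\bar x^\nu,z^\nu)-\bar\alpha_\nu=F(\bar x^\nu)-\bar\alpha_\nu .$$

*Step 3 (Update).* Take any convex polytope $Z^{\nu+1}\subset Z$ containing $\bar z^\nu$ and $z^\nu$. Increase $\nu$ by one and go to Step 1.

Step 1 can always be executed. Indeed, a continuous convex-concave function on a product of nonempty closed convex sets in finite dimensions has a saddle point if it is coercive in the first variable and the second set is bounded [3, Chapter VI, Section 2]. By (3.1),

$$\bar\alpha_\nu=G(\bar z^\nu)=\max_{z\in Z^\nu}G(z). \tag{3.2}$$

## 4. Convergence results

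Put $\bar\alpha=\inf_XF$ and $\bar\varepsilon_\nu=\bar\alpha-\bar\alpha_\nu$. An asterisk denotes transposition.

**Theorem 1.** *Under the two assumptions of Section 1, problem* (P) *has a unique optimal solution $\bar x$. Every run of the algorithm satisfies $\varepsilon_\nu\to0$, $\bar x^\nu\to\bar x$, and*

$$\tfrac12\|\bar x-\bar x^\nu\|_C^2\le\bar\varepsilon_\nu\le\varepsilon_\nu . \tag{4.1}$$

*Suppose also that, for some $\rho\ge0$,*

$$w\cdot T_\omega C^{-1}T_\omega^*w\le\rho\,w\cdot H_\omega w\quad\text{for all } w\in\mathbb R^m,\ \omega\in\Omega, \tag{4.2}$$

*and let $\theta=\rho/(1+\rho)$. Then for all $\nu,\mu\ge1$,*

$$\bar\varepsilon_{\nu+1}\le\theta\bar\varepsilon_\nu,\qquad \bar\varepsilon_{\nu+\mu}\le\theta^\mu\bar\varepsilon_\nu\le\theta^\mu\varepsilon_\nu . \tag{4.3}$$

Since $\Omega$ is finite, a suitable $\rho$ exists whenever all the $H_\omega$ are positive definite. Theorem 5 of [9] has (4.3) with $\theta$ replaced by

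$$\tau=\begin{cases}\rho&\text{if }\rho\le\frac12,\\ 1-1/(4\rho)&\text{if }\rho\ge\frac12.\end{cases}$$

We have $\theta\le\tau$, because $\theta\le\rho$ always and $1+\rho\le4\rho$ when $\rho\ge\frac12$. Theorem 1 therefore contains that result. It also gives $G(\bar z^\nu)\to\bar\alpha$, and since $G\le\bar\alpha$ on $Z$, the equality of the optimal values of (P) and (D) follows.

The boundedness of the sets $\zeta(x)$ is used only through the next proposition, in which $|\cdot|$ is the Euclidean norm.

**Proposition 2.** *If $\{x^\nu\}$ is a bounded sequence in $X$ and $z^\nu\in\zeta(x^\nu)$, then $\{z^\nu\}$ is bounded.*

**Proof.** Otherwise, pass to a subsequence with $x^\nu\to x\in X$ and $|z^\nu|\to\infty$. Take $z\in\zeta(x)$ and any $r>|z|$. For large $\nu$, the segment from $z$ to $z^\nu$ contains a point $y^\nu$ of norm $r$. Since $z^\nu$ maximizes the concave function $L(x^\nu,\cdot)$ on $Z$, we have $L(x^\nu,y^\nu)\ge L(x^\nu,z)$. A cluster point $y\in Z$ of $\{y^\nu\}$ then has $L(x,y)\ge L(x,z)$, so $y\in\zeta(x)$ and $|y|=r$. As $r$ is arbitrarily large, this contradicts the boundedness of $\zeta(x)$. □

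**Proof of Theorem 1.** By (3.1) and Proposition 1,

$$F(x)\ge L(x,\bar z^\nu)\ge\bar\alpha_\nu+\tfrac12\|x-\bar x^\nu\|_C^2\quad\text{for all } x\in X. \tag{4.4}$$

Thus $F$ is coercive on the closed set $X$. It is lower semicontinuous, being a supremum of continuous functions, so it has a minimizer. Let $\bar x$ be any one. Then (4.1) follows from (4.4) at $x=\bar x$ and from $\bar\alpha\le F(\bar x^\nu)$.

Let $u^\nu=\bar x^{\nu+1}-\bar x^\nu$ and $v^\nu=z^{\nu+1}-z^\nu$. Each of the two points retained in Step 3 gives one inequality. Since $\bar z^\nu\in Z^{\nu+1}$, we have $L(\bar x^{\nu+1},\bar z^\nu)\le\bar\alpha_{\nu+1}$, so (4.4) yields

$$\tfrac12\|u^\nu\|_C^2\le\bar\alpha_{\nu+1}-\bar\alpha_\nu=\bar\varepsilon_\nu-\bar\varepsilon_{\nu+1}. \tag{4.5}$$

Since $z^\nu\in Z^{\nu+1}$, we have $L(\bar x^{\nu+1},z^\nu)\le\bar\alpha_{\nu+1}$. Using (2.1), and then Proposition 1 at the maximizer $z^\nu$ of $L(\bar x^\nu,\cdot)$, we get

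$$\begin{aligned}
\varepsilon_{\nu+1}&\le L(\bar x^{\nu+1},z^{\nu+1})-L(\bar x^{\nu+1},z^\nu)\\
&=L(\bar x^\nu,z^{\nu+1})-L(\bar x^\nu,z^\nu)-\langle v^\nu,Tu^\nu\rangle\\
&\le-\tfrac12\|v^\nu\|_H^2-\langle v^\nu,Tu^\nu\rangle .
\end{aligned} \tag{4.6}$$

By (4.5), the nonnegative sequence $\{\bar\varepsilon_\nu\}$ is nonincreasing and $u^\nu\to0$. Hence $\{\bar x^\nu\}$ is bounded by (4.1), and $\{v^\nu\}$ is bounded by Proposition 2. Now (4.6) gives $\varepsilon_\nu\to0$, and (4.1) gives $\bar x^\nu\to\bar x$. Because $\bar x$ was an arbitrary minimizer, it is the only one.

Assume (4.2). By the Cauchy–Schwarz inequality, $|w\cdot T_\omega u|\le(w\cdot H_\omega w)^{1/2}\rho^{1/2}\|u\|_C$. Applying $ab\le\frac12a^2+\frac12b^2$ and taking expectations, we obtain

$$|\langle v,Tu\rangle|\le\tfrac12\|v\|_H^2+\tfrac\rho2\|u\|_C^2\quad\text{for all } u,v. \tag{4.7}$$

Therefore (4.6) and (4.5) give

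$$\bar\varepsilon_{\nu+1}\le\varepsilon_{\nu+1}\le\tfrac\rho2\|u^\nu\|_C^2\le\rho(\bar\varepsilon_\nu-\bar\varepsilon_{\nu+1}). \tag{4.8}$$

So $\bar\varepsilon_{\nu+1}\le\theta\bar\varepsilon_\nu$, and (4.3) follows by iteration. □

**Remark.** The proof in [9] relies on a quadratic programming duality theorem, on boundedness of the dual solution set and of $\{\bar z^\nu\}$, on subgradients of conjugate functions, and on a quadratic lower estimate for $G$ (Theorems 1–3 and Proposition 3 there). It ends with a step-size optimization in two cases. The last two ingredients persist in the conditional gradient analysis of [7]. None of them occurs above, and the convexity of $Z^\nu$ is not used once (3.1) holds. In addition, (4.8) gives $\varepsilon_{\nu+1}\le\rho\bar\varepsilon_\nu$, so under (4.2) the computable gap also tends to zero geometrically.

## 5. Sharpening the modulus

With more computation, the convexity of $Z^{\nu+1}$ allows $\theta$ to be replaced by $\theta^2$. We retain the curvature of $L$ along the segment from $\bar z^\nu$ to $z^\nu$, a device used by Shalev-Shwartz and Zhang [10] for dual coordinate ascent. We then add several inequalities with suitable weights, as Taylor, Hendrickx and Glineur [11] do to obtain exact factors for the proximal gradient method.

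**Theorem 2.** *Under the assumptions of Theorem 1, including* (4.2), *one has $\bar\varepsilon_{\nu+1}\le\theta^2\bar\varepsilon_\nu$ for all $\nu$. For each $\rho>0$, some problem satisfying these assumptions has a run with $\bar\varepsilon_2=\theta^2\bar\varepsilon_1>0$.*

**Proof.** Fix $\bar z\in\zeta(\bar x)$. For $x\in X$ and $z\in\zeta(x)$, identity (2.1), Proposition 1 and (4.7) give

$$F(x)-L(x,\bar z)\le-\tfrac12\|z-\bar z\|_H^2-\langle z-\bar z,T(x-\bar x)\rangle\le\tfrac\rho2\|x-\bar x\|_C^2 .$$

Thus $L(x,\bar z)+\frac\rho2\|x-\bar x\|_C^2$ is at least $\bar\alpha$ on $X$, with equality at $\bar x$. Its Hessian is $(1+\rho)C$, so Proposition 1 yields

$$L(x,\bar z)\ge\bar\alpha+\tfrac12\|x-\bar x\|_C^2\quad\text{for all } x\in X. \tag{5.1}$$

Now write $x=\bar x^\nu$, $x'=\bar x^{\nu+1}$, $u=x'-x$, $a=z^\nu-\bar z$ and $b=z^\nu-\bar z^\nu$. By Proposition 1,

$$L(x,z^\nu)\ge L(x,\bar z)+\tfrac12\|a\|_H^2,\qquad L(x',\bar z^\nu)\ge L(x,\bar z^\nu)+\tfrac12\|u\|_C^2 . \tag{5.2}$$

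Apply (2.1) with $z'=z^\nu$, first for $z=\bar z$ and then for $z=\bar z^\nu$. With (5.1) and (5.2), this gives

$$\begin{aligned}
L(x',z^\nu)-\bar\alpha&\ge\tfrac12\|x'-\bar x\|_C^2+\tfrac12\|a\|_H^2-\langle a,Tu\rangle,\\
L(x',z^\nu)-\bar\alpha&\ge\tfrac12\|x-\bar x\|_C^2+\tfrac12\|a\|_H^2+\tfrac12\|u\|_C^2-\langle b,Tu\rangle .
\end{aligned}$$

Let $s=1+\theta$ and $M=L(x',z^\nu)+\frac12\theta^2\|b\|_H^2$. Add $\theta$ times the second inequality to the first, and add $\frac s2\|\theta b\|_H^2$ to both sides:

$$\begin{aligned}
s(M-\bar\alpha)\ge{}&\tfrac\theta2\|u\|_C^2+\big[\tfrac12\|x'-\bar x\|_C^2+\tfrac\theta2\|x-\bar x\|_C^2\big]\\
&+\big[\tfrac s2\|a\|_H^2-\langle a,Tu\rangle\big]+\big[\tfrac s2\|\theta b\|_H^2-\langle\theta b,Tu\rangle\big].
\end{aligned}$$

The first bracket is at least $\frac{\theta}{2s}\|u\|_C^2$, by the identity

$$s(\|p\|_C^2+\theta\|q\|_C^2)=\theta\|p-q\|_C^2+\|p+\theta q\|_C^2 .$$

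Each of the other two is at least $-\frac{\rho}{2s}\|u\|_C^2$, by (4.7) applied to $s^{1/2}v$ and $s^{-1/2}u$. Multiplying by $1-\theta$ and using $(1-\theta)\rho=\theta$, we find

$$(1-\theta^2)(M-\bar\alpha)\ge\frac{\theta}{2s}\big[(1-\theta)(2+\theta)-2\big]\|u\|_C^2=-\tfrac12\theta^2\|u\|_C^2 . \tag{5.3}$$

The point $y=\theta^2\bar z^\nu+(1-\theta^2)z^\nu$ lies in $Z^{\nu+1}$. Since $L(x',\cdot)$ is quadratic, (3.1), (5.2) and (5.3) give

$$\bar\alpha_{\nu+1}\ge L(x',y)=\theta^2L(x',\bar z^\nu)+(1-\theta^2)M\ge\theta^2\bar\alpha_\nu+(1-\theta^2)\bar\alpha .$$

This is the asserted bound.

For equality, take a single outcome, $X=\mathbb R$, $Z=\mathbb R\times[0,\infty)$, and

$$L(x,z)=\tfrac12x^2-z_1x-z_2-\frac{z_1^2}{2\rho}.$$

Then (4.2) holds with equality, $\zeta(x)=\{(-\rho x,0)\}$, $\bar\alpha=0$, and $G(z)=-z_1^2/(2\theta)-z_2$. Start from $Z^1=\{(1,1+\rho)\}$, so that $\bar x^1=1$ and $z^1=(-\rho,0)$. Choose

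$$Z^2=\operatorname{co}\{\bar z^1,z^1\}=\{(t-\rho,t)\mid0\le t\le1+\rho\}.$$

On this segment $G$ is largest at $t=\rho-\theta=\theta^2(1+\rho)$. By (3.2),

$$\bar\varepsilon_1=\frac1{2\theta}+1+\rho,\qquad \bar\varepsilon_2=\frac\theta2+\theta^2(1+\rho)=\theta^2\bar\varepsilon_1 .\qquad\square$$

The example shows that no smaller factor depending only on $\rho$ holds in every iteration. We make no claim that $\theta^2$ is the worst asymptotic rate.
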